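\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fit}{\operatorname{Fit}}

\begin{document}
\title{Solving Systems of Random Quadratic Equations from Ranked Amplitudes: The Exact Worst-Case Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orthogonality-promoting initialization of truncated amplitude flow estimates the direction of $x\in\R^n$ using only a ranking of $m$ random amplitudes. This paper determines how accurate any such method can be when one Gaussian design must serve all signals. If $m/n\to\delta>2$, the best worst-case error is $n^{-(\delta-2)/(\delta-1)+o(1)}$. At the information limit $m=2n-1$, no polynomial rate is possible. A signal fixed in advance is determined to within $O(1/n)$ for every $\delta>1$, so uniformity costs a power of $n$ at every such sampling ratio. The lower bound comes from pairs of signals built by Diophantine approximation on nested lattices. It persists when all signs are revealed and the amplitudes are read by a detector whose unknown response has slope arbitrarily close to one. We also find the exponent under bounded noise, and the noiseless exponent for every $m\ge 2n-1$. Once $m/n$ exceeds a constant, the initialization followed by $O(\log\log m)$ linear programs attains the noiseless exponent for all signals.
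\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ be a known random matrix with rows $a_i^\top$, and let an unknown unit vector $x$ produce the amplitudes
\begin{equation}
\psi_i=|a_i^\top x|,\qquad 1\le i\le m.
\end{equation}
For generic $A$, the amplitudes determine every $x$ up to sign exactly when $m\ge 2n-1$ \cite{bce}. Wang, Giannakis, and Eldar \cite{taf} solve this quadratic system from $O(n)$ Gaussian measurements by truncated amplitude flow (TAF). Their \emph{orthogonality-promoting initialization} sorts the numbers $\psi_i/\|a_i\|$, keeps the top sixth of the rows, and computes a leading eigenvector. The resulting direction depends on the data only through the ranking, a feature they connect with its robustness. Their guarantee for this stage is a small constant error. The second stage of TAF needs the numerical values of the amplitudes.

How far can a method that sees only the ranking be improved? The same question arises whenever a detector has an unknown increasing response, because the ranking is then all that can be trusted. We study it in the setting to which the limit $2n-1$ belongs: the design is drawn once, and the guarantee must hold for every signal.

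\subsection{Prior art}

The initialization of \cite{taf} is closely related to the null initialization of \cite{null}. Sharp asymptotics for spectral estimators of this kind appear in \cite{luli,mm}. Mroueh and Rosasco \cite{mr} handle unknown rank-preserving distortions by comparing intensities in independent pairs, and obtain error $O(\sqrt{n\log n/m})$ for a fixed signal.

The closest uniform guarantees that we know are those of Chen and Yuan \cite{cy}, who observe whether each amplitude exceeds a known threshold. They recover all signals to error $O((n/m)\log(m/n))$, do so efficiently with one more logarithm, and prove a lower bound of order $n/m$. Uniform recovery through unknown nonlinearities is treated in \cite{gs} and sharpened in \cite{abc}, where the aim is to bring uniform rates down to fixed-signal rates. For unstructured signals, none of these bounds tends to zero when $m/n$ is fixed.

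A full ranking can carry much more information than one bit per measurement. Nguyen, Goyal, and Varshney \cite{fpq} quantize a vector by ordering its frame coefficients, and observe numerically a mean-squared error of order $m^{-4}$. Counting the cells of a hyperplane arrangement \cite{cover}, as is done in one-bit sensing \cite{jlbb}, shows that the error cannot be smaller than a constant times $n/m^2$. In one-bit phase retrieval the counting bound is tight up to a logarithm. For rankings, we show that it is off by a power of $n$ whenever $m/n$ tends to a constant greater than one.

\subsection{This paper}

For all $m\ge2n-1$, we prove that the optimal worst-case error is
\begin{equation}\label{eq:law}
\frac{n}{m^2}\cdot m^{\frac{n}{m-n}+o(1)} .
\end{equation}
The main work is the construction of two distant signals with the same ranking, which accounts for the second factor. A covering argument gives the matching upper bound, and a refinement stage based on linear programming attains it.

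Several ingredients are borrowed. Lemmas~\ref{lem:smooth} and~\ref{lem:adjust} adapt the Fourier method for Gaussian measures on lattices \cite{ban,mr07}. High-dimensional Gaussian data are known to have markedly non-Gaussian projections \cite{bkn}. Number theory of a different kind yields extremal examples for ordinal embedding in \cite{ej}. Our algorithm combines monotone regression \cite{kruskal} with the principle of \cite{taf} that measurements with unreliable signs should be discarded. To our knowledge, the multiscale construction and the law \eqref{eq:law} are new.

Section~\ref{sec:setup} explains the construction and the algorithm, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}, using lemmas established in the Appendix.

\section{Recovery from Ranked Amplitudes}\label{sec:setup}

The rows of $A$ are independent. In the \emph{Gaussian model} they are $\mathcal N(0,I_n)$, and in the \emph{normalized model} they are uniform on the sphere of radius $\sqrt n$. Ranking $\psi_i/\|a_i\|$ in the first model, as in \cite{taf}, is the same as ranking $\psi_i$ in the second. \emph{All our results hold in both models.}

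Put $\dist(x,z)=\min\{\|x-z\|,\|x+z\|\}$. Scalar functions act on vectors entrywise, and $A_S$ consists of the rows indexed by $S\subseteq[m]$. Two vectors are \emph{similarly ordered} if one permutation sorts both into nondecreasing order.

\begin{definition}
For $\eta\ge0$, let $D_\eta(A)$ be the supremum of $\dist(x,z)$ over unit vectors $x,z$ such that $|Ax|+\xi$ and $|Az|+\xi'$ are similarly ordered for some $\xi,\xi'$ with $\|\xi\|_\infty,\|\xi'\|_\infty\le\eta$.
\end{definition}

Suppose an estimator receives $A$ and a permutation that sorts the amplitudes after each has been perturbed by at most $\eta$. By the triangle inequality, its worst-case error is at least $D_\eta(A)/2$. Returning any consistent signal achieves $D_\eta(A)$. Thus $D_\eta(A)$ is the optimal worst-case error up to a factor of two.

\subsection{Signals that a ranking cannot separate}

This subsection is motivation only. Suppose $Ay=\varphi(Ax)$ for an odd Lipschitz function $\varphi$. Then $x$ and $x+\tau y$ have the same ranking for small $\tau$. We therefore seek a solution with $y$ far from parallel to $x$.

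Let $Q_1$ denote rounding to $\Delta_1\Z$. Suppose $Ax_1$ lies within $\Delta_2\ll\Delta_1$ of the lattice $\Delta_1\Z^m$. If $x$ is a perturbation of $x_1$ somewhat smaller than $\Delta_1$, then $Ax_1=Q_1(Ax)+O(\Delta_2)$. This is an approximate solution with angle about $\Delta_1$, and the perturbation is still free. We spend that freedom on the finer lattice $\Delta_2\Z^m$ to reduce the residual to $\Delta_3$, and continue.

At step $j$ there are about $(\Delta_{j-1}/\Delta_{j+1})^n$ distinguishable perturbations. Each succeeds with probability about $(\Delta_{j+1}/\Delta_j)^m$. With $\delta=m/n$, this permits
\[
\log\frac{\Delta_j}{\Delta_{j+1}}\approx\frac1{\delta-1}\log\frac{\Delta_{j-1}}{\Delta_j},\qquad \Delta_0=1 .
\]
For $\delta>2$, summing the geometric series leaves a residual of $\Delta_1^{(\delta-1)/(\delta-2)}$. It must fall below the typical spacing $1/m$ of the amplitudes, which suggests $\Delta_1=m^{-(\delta-2)/(\delta-1)}$. The series begins to diverge exactly at the information limit $\delta=2$.

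\subsection{Truncated monotone fitting}

Relabel the rows according to the observed ranking, so that $\psi_1\le\dots\le\psi_m$. Given a unit vector $z$ and a set $S\subseteq[m]$, let $s_i=\operatorname{sign}(a_i^\top z)\in\{\pm1\}$ and solve the linear program
\begin{equation}\label{eq:lp}
\underset{w\in\R^n,\ v\in\R^S}{\text{minimize}}\ \ \frac1m\sum_{i\in S}|s_ia_i^\top w-v_i|
\quad\text{subject to}\quad z^\top w=1,\quad v\ge0,\quad v_i\le v_l\ \ (i<l).
\end{equation}
Write $\Fit(z,S)=w/\|w\|$ for any minimizer. Algorithm~\ref{alg} first uses only the upper half of the ranking, where sign errors are rare. Its last step admits every measurement whose sign has become certain.

\begin{algorithm}[h]
\caption{Truncated monotone fitting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the rows $a_i$, labeled so that $\psi_1\le\dots\le\psi_m$. Set $H=\{i:i>m/2\}$ and $T=\lceil3\log\log m\rceil$.
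\STATE \textbf{Initialize} $z_0$ as a unit leading eigenvector of $Y=\frac1m\sum_{i>5m/6}a_ia_i^\top$.
\STATE \textbf{Loop:} for $t=0,\dots,T-1$, set $z_{t+1}=\Fit(z_t,H)$.
\STATE \textbf{Output:} $\hat z=\Fit(z_T,S_*)$, where $S_*=\{i:|a_i^\top z_T|\ge m^{-1/3}\}$.
\end{algorithmic}
\end{algorithm}

In the normalized model, $z_0$ is exactly the initial direction of \cite{taf}.

\section{Main Results}\label{sec:main}

For $\delta>1$, define
\[
\beta_*(\delta)=\frac{\max\{\delta-2,\,0\}}{\delta-1}.
\]
All limits are taken as $n\to\infty$.

\begin{theorem}[Indistinguishable signals]\label{thm:lower}
Let $m/n\to\delta\in(1,\infty)$, and fix $\epsilon\in(0,1)$. With probability tending to one, there are unit vectors $x,z$ and an odd function $f:\R\to\R$ such that
\[
\dist(x,z)\ge n^{-\beta_*(\delta)-\epsilon},\qquad Az=f(Ax),\qquad
1-\epsilon\le\frac{f(t)-f(t')}{t-t'}\le1+\epsilon\quad(t\ne t').
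\]
Moreover, the amplitudes of $x$ are distinct and nonzero. In particular, $Ax$ and $Az$ have the same signs and the same strict ranking of amplitudes.
\end{theorem}

\begin{theorem}[Exact exponent]\label{thm:exact}
The following hold, where $o(1)$ tends to zero in probability.
\begin{enumerate}
\item[(i)] If $m/n\to\delta\in(1,\infty)$ and $\eta=n^{-\nu}$ for a fixed $\nu\in(0,\infty]$, with $\nu=\infty$ meaning $\eta=0$, then
\[
D_\eta(A)=n^{-\min\{\nu,1\}\beta_*(\delta)+o(1)}.
\]
\item[(ii)] For every sequence $m=m(n)\ge2n-1$,
\[
D_0(A)=\frac n{m^2}\cdot m^{\frac n{m-n}+o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Efficient recovery]\label{thm:alg}
There are absolute constants $C,C_0,n_0$ with the following property. If $n\ge n_0$ and $m\ge C_0n$, then with probability at least $1-e^{-n}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\dist(\hat z,x)\le C\min\Big\{\frac1m,\ \frac{n\log m}{m^2}\Big\}\,m^{\frac n{m-n}}
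\end{equation}
simultaneously for all unit vectors $x$ and all ways of breaking ties.
\end{theorem}

For example, at $m=2n-1$, $3n$, and $6n$, the optimal errors are $n^{-o(1)}$, $n^{-1/2+o(1)}$, and $n^{-4/5+o(1)}$.

\begin{remark}
In Theorem~\ref{thm:lower}, a perfect detector observing $z$ and a detector with response $f$ observing $x$ record identical signed data. Calibrating the slope of the response to within one percent therefore does not improve the exponent, and neither does knowing the signs.
\end{remark}

\begin{remark}\label{rem:fixed}
The loss is caused by uniformity. Let $x$ be fixed before $A$ is drawn, and let $m/n\to\delta>1$. The proof of Proposition~\ref{prop:stable} shows that, with probability tending to one, every signal that can be confused with $x$ at noise level $\eta$ is within $O_\delta(\eta+1/n)$ of $\pm x$. Over all signals, Theorem~\ref{thm:exact} replaces this linear bound by $(\eta+1/n)^{\beta_*(\delta)+o(1)}$.
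\end{remark}

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, $m>n$, and $C,c>0$ are constants that may change from line to line. Let $a$ be a generic row, and let $X$ be its first coordinate. We use three facts about the two models.

\begin{enumerate}
\item[(F1)] The vector $a$ is rotation invariant and isotropic, and $\PP(|X|>t)\le2e^{-t^2/2}$. Hence $\|A\|\le\sqrt m+C\sqrt n+t$ with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.39]{versh}. In particular, $\|A\|\le C\sqrt m$ with probability at least $1-e^{-m}$.
\item[(F2)] For fixed $k$, the density of the first $k$ coordinates of $a$ converges uniformly and in $L^1$ to the standard Gaussian density. It is thus at most $1$ for large $n$. The density of $X$ is even and unimodal.
\item[(F3)] For each fixed integer $q\ge1$ and all large $n$, we have $|\E e^{\mathrm itX}|\le C_q|t|^{-q}$ for all $t\neq0$.
\end{enumerate}

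In the normalized model, (F2) holds because the density is proportional to $(1-\|t\|^2/n)_+^{(n-k-2)/2}$. For $k=1$ and large $n$, its $q$th derivative is bounded by $C_q(1+|t|)^qe^{-t^2/4}$. Integration by parts then gives (F3).

\subsection{Construction of indistinguishable signals}

\begin{proposition}\label{prop:construct}
Let $m/n\to\delta\in(1,\infty)$, $0<\nu\le1$, and $\beta>\nu\beta_*(\delta)$. With probability tending to one, there are unit vectors $\bar x,\bar z$ and an odd increasing function $f$ such that
\[
\dist(\bar x,\bar z)\ge m^{-\beta-o(1)},\qquad \|A\bar z-f(A\bar x)\|_\infty\le n^{-\nu}.
\]
If $\nu=1$, one can require in addition that $A\bar z=f(A\bar x)$, that the amplitudes of $\bar x$ are distinct and nonzero, and that all difference quotients of $f$ are $1+o(1)$ uniformly.
\end{proposition}

Theorem~\ref{thm:lower} follows by taking $\nu=1$ and $\beta=\beta_*(\delta)+\epsilon/2$.

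\emph{Scales.} Since $\beta>\nu\beta_*(\delta)$, there is $\lambda\in(0,1)$ with $\lambda(\delta-1)<1$ and $\beta/(1-\lambda)>\nu$. Fix an integer $J\ge2$ such that
\[
\nu':=\beta(1+\lambda+\dots+\lambda^{J-1})>\nu .
\]
Put $\tau=1/\log m$, $\Delta_0=1$, and, for $j\ge1$,
\[
\Delta_j=\frac{\Delta_{j-1}}{\lceil m^{\beta\lambda^{j-1}}\rceil},\qquad
\ell_j=\tau^2\Delta_{j-1},\qquad L_j=\frac{\ell_j}{\Delta_j},\qquad
\sigma_j=\frac{\tau\Delta_{j+1}}{\Delta_j}.
\]
Then $\Delta_{j-1}\Z\subseteq\Delta_j\Z$, and for each fixed $j$,
\begin{equation}\label{eq:scales}
L_j=m^{\beta\lambda^{j-1}+o(1)},\qquad \sigma_j^{-1}=L_j^{\lambda+o(1)},\qquad \Delta_J=m^{-\nu'+o(1)}.
\end{equation}
Let $Q_j$ round to the nearest point of $\Delta_j\Z$, with ties rounded toward zero. It is odd and nondecreasing.

Write $\|t\|_\T$ for the distance from $t$ to $\Z$, and define
\[
\phi_j(t)=\sigma_j^{-1}\big(1-\|t\|_\T/\sigma_j\big)_+,\qquad \Phi_j(v)=\prod_{i=1}^m\phi_j(v_i).
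\]
The function $\phi_j$ has period $1$ and mean $1$. Its Fourier coefficients $\hat\phi_j(k)=(\sin(\pi\sigma_jk)/(\pi\sigma_jk))^2$ are nonnegative and sum to $\phi_j(0)=1/\sigma_j$.

Let $d=n-J$. Let $g\in\R^n$ be independent of $A$, with its first $J$ coordinates zero and the others i.i.d.\ $\mathcal N(0,1/d)$. The first lemma says that $L_jAg$ is equidistributed modulo $\Z^m$ at resolution $\sigma_j$.

\begin{lemma}\label{lem:smooth}
With probability tending to one over $A$,
\[
\tfrac12\le\E_g\Phi_j(t+L_jAg)\le\tfrac32\qquad\text{for all }t\in\R^m\text{ and }1\le j\le J+1.
\]
\end{lemma}

Let $e_j$ be the $j$th coordinate vector. Given $g_1,\dots,g_J\in\R^n$ whose first $J$ coordinates vanish, set
\begin{equation}\label{eq:chain}
h_j=e_j+g_j,\qquad x_j=\sum_{l\le j}\ell_lh_l,\qquad y_j=\sum_{l\le j}x_l,\qquad x_0=y_0=0 .
\end{equation}
The next lemma meets the lattice conditions at all $J$ scales while keeping the amplitudes from clustering.

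\begin{lemma}\label{lem:chain}
With probability tending to one, there are $g_1,\dots,g_J$ such that:
\begin{enumerate}
\item[(a)] $\|h_j\|\le2$ and $\|Ah_j\|_\infty\le\log m$ for all $j\le J$;
\item[(b)] $\|a_i^\top y_j/\Delta_j\|_\T<\sigma_j$ for all $i\le m$ and $j\le J$;
\item[(c)] if $\nu=1$, no value occurs more than $K:=\lceil\nu'/(\nu'-1)\rceil$ times among the numbers $|Q_J(a_i^\top x_J)|$.
\end{enumerate}
\end{lemma}

The third lemma supplies a last perturbation, which will separate the remaining close amplitudes.

\begin{lemma}\label{lem:adjust}
With probability tending to one, for every $t\in\R^m$ there is $h\in\R^n$, with its first $J$ coordinates zero, such that
\[
\|h\|\le\log m,\qquad \|Ah\|_\infty\le\log m,\qquad \max_i\|t_i+L_{J+1}a_i^\top h\|_\T<\sigma_{J+1}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:construct}]
Take the vectors of Lemma~\ref{lem:chain}. If $\nu<1$, put $h=0$. If $\nu=1$, use (c) to choose colors $c_i\in\{1,\dots,K\}$ that differ whenever two indices share the value $|Q_J(a_i^\top x_J)|$. Then take $h$ from Lemma~\ref{lem:adjust} with
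\[
t_i=\frac{a_i^\top x_J}{\Delta_{J+1}}-\frac{c_i}{2K+2}.
\]
In both cases define
\[
x=x_J+\ell_{J+1}h,\qquad y=y_J,\qquad z=x+\tau y,\qquad \bar x=\frac x{\|x\|},\qquad \bar z=\frac z{\|z\|}.
\]

\emph{Step 1: the signals are far apart.} We have $\ell_1\le\|x\|\le3\ell_1$ and $\|y\|\le3J\ell_1$, so $\|z\|/\|x\|\to1$. The first two coordinates of $x$ are $(\ell_1,\ell_2)$, and those of $y$ are $(J\ell_1,(J-1)\ell_2)$. Hence $\|z\|\ge\ell_1$, and the leading $2\times2$ minor of $[x\ z]$ is $-\tau\ell_1\ell_2$. It follows that
\[
\dist(\bar x,\bar z)\ge\sin\angle(x,z)\ge\frac{\tau\ell_1\ell_2}{\|x\|\|z\|}\ge\frac{\tau\Delta_1}{10}=m^{-\beta-o(1)} .
\]

\emph{Step 2: the roundings telescope.} By (b), $Ay_j=p_j+\zeta_j$ with $p_j\in\Delta_j\Z^m$ and $\|\zeta_j\|_\infty\le\tau\Delta_{j+1}$. Put $p_0=\zeta_0=0$. For $1\le j\le J$,
\[
Ax_j=(p_j-p_{j-1})+(\zeta_j-\zeta_{j-1}),\qquad
\|Ax-Ax_j\|_\infty\le\sum_{l=j+1}^{J+1}\tau\Delta_{l-1}\le2\tau\Delta_j .
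\]
Consequently,
\begin{equation}\label{eq:near}
\|Ax-(p_j-p_{j-1})\|_\infty\le4\tau\Delta_j\le\Delta_j/4,
\end{equation}
and the same holds with $x_J$ in place of $x$. The lattices are nested, so $p_j-p_{j-1}\in\Delta_j\Z^m$. Therefore $Q_j(Ax)=Q_j(Ax_J)=p_j-p_{j-1}$. Summing over $j$ gives
\begin{equation}\label{eq:tele}
Ay=\sum_{j=1}^JQ_j(Ax)+\zeta_J .
\end{equation}
Thus $Az=f_0(Ax)+\tau\zeta_J$, where $f_0(t)=t+\tau\sum_jQ_j(t)$ is odd and increasing. With $f(t)=f_0(\|x\|t)/\|z\|$ we obtain
\[
\|A\bar z-f(A\bar x)\|_\infty\le\tau^2\Delta_{J+1}/\ell_1=\Delta_{J+1}\le n^{-\nu}.
\]

\emph{Step 3: absorbing the residual when $\nu=1$.} Let $\gamma=\Delta_{J+1}/(4K+4)$. We claim that the $2m+1$ numbers $0,\pm a_i^\top x$ are pairwise at least $\gamma$ apart.

By the choice of $h$, the quantity $\|a_i^\top x/\Delta_{J+1}\|_\T$ is within $\sigma_{J+1}=o(1)$ of $c_i/(2K+2)$. The function $\|\cdot\|_\T$ is even and $1$-Lipschitz. Hence $|a_i^\top x|\ge\gamma$, and amplitudes with different colors differ by at least $\gamma$. Two indices with the same color have different values of $|Q_J(a_i^\top x)|$. By \eqref{eq:near}, their amplitudes differ by at least $\Delta_J/2$. This proves the claim.

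Define $\varphi(0)=0$ and $\varphi(\pm a_i^\top x)=\pm a_i^\top y$. If $t>t'$ are two of these $2m+1$ points, then \eqref{eq:near} gives $0\le Q_j(t)-Q_j(t')\le2(t-t')$. By \eqref{eq:tele},
\[
\frac{|\varphi(t)-\varphi(t')|}{t-t'}\le2J+\frac{2\tau\Delta_{J+1}}\gamma\le2J+1 .
\]
Extend $\varphi$ linearly between the points and by constants beyond them. The extension is odd and $(2J+1)$-Lipschitz. Now redefine
\[
f(t)=\frac{\|x\|t+\tau\varphi(\|x\|t)}{\|z\|}.
\]
Then $A\bar z=f(A\bar x)$ exactly, and all difference quotients of $f$ are $1+o(1)$ uniformly.
\end{proof}

\subsection{Uniform upper bounds and the exact exponent}

Measure the mismatch of two signals on a set $S\subseteq[m]$ by
\[
M_S(x,z)=\frac1m\min\big\{\||A_Sx|-u\|_1+\||A_Sz|-v\|_1:\ u,v\in\R^S\text{ similarly ordered}\big\}.
\]
It is $(\|A\|/\sqrt m)$-Lipschitz in each argument.

\begin{lemma}\label{lem:ball}
For every $B\ge1$ there is $C_B$ with the following property. For fixed $S$, $\eta\in[1/m,1]$, and unit vectors $x,z$ with $r=\dist(x,z)>0$,
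\[
\PP\big(M_S(x,z)\le B\eta,\ \ \|A_Sx\|_1+\|A_Sz\|_1\le Bm\big)\le C_B^m(\eta/r)^{|S|}.
\]
\end{lemma}

\begin{proposition}\label{prop:stable}
With probability at least $1-2e^{-m}$, the following holds for all $\eta\in[1/m,1]$, all $S\subseteq[m]$, and all unit $x,z$ with $M_S(x,z)\le\eta$. Write $r=\dist(x,z)$.
\begin{enumerate}
\item[(a)] If $r|a_i^\top x|\le\eta$ for all $i\notin S$, then $r\le C^{m/(m-n)}\eta^{1-n/(m-n)}$.
\item[(b)] If $|S|\ge m/2$ and $m\ge22n$, then $r\le C\eta^{0.9}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k=m$ in case (a) and $k=m/2$ in case (b). It suffices to prove $r<2R_0$, where
\[
R_0=\eta\,(C_*^m\eta^{-n})^{1/(k-n)}
\]
and $C_*\ge2$ is a large constant. At the cost of a factor of two, we may assume that $\eta$ is a power of $1/2$. We work on the event $\|A\|\le C\sqrt m$.

Let $\mathcal V$ be a maximal $\eta$-separated subset of the unit sphere. By comparing volumes, $|\mathcal V|\le(3/\eta)^n$, and a ball of radius $R\ge\eta$ contains at most $(3R/\eta)^n$ points of $\mathcal V$.

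Suppose $r\ge2R_0$, so that $r\ge4\eta$. Choose $x',z'\in\mathcal V$ within $\eta$ of $x,z$. Then $r':=\dist(x',z')\in[r/2,3r/2]$, and
\[
M_S(x',z')\le C\eta,\qquad \|Ax'\|_1+\|Az'\|_1\le Cm .
\]
For fixed $x',z',S$, Lemma~\ref{lem:ball} bounds the probability of this by $C^m(\eta/r')^{|S|}$.

In case (a) we also have $\|A_{S^c}x'\|_1\le m\eta/r+Cm\eta\le Cm\eta/r'$. This event is independent of $A_S$. With $j=m-|S|$, (F2) bounds its probability by the volume of an $\ell_1$ ball:
\[
(2Cm\eta/r')^j/j!\le C^m(\eta/r')^j .
\]
In either case, a fixed triple $(x',z',S)$ therefore occurs with probability at most $C^m(\eta/r')^k$.

For $R\ge R_0$, there are at most $2^m(3/\eta)^n\cdot2(6R/\eta)^n$ triples with $R\le r'<2R$. Their total probability is at most
\begin{equation}\label{eq:union}
C^m\eta^{-n}(\eta/R)^{k-n}.
\end{equation}
The sum of \eqref{eq:union} over $R=R_0,2R_0,4R_0,\dots$ is at most $e^{-2m}$ if $C_*$ is large. A union bound over the two cases and the $O(\log m)$ values of $\eta$ finishes the proof.
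\end{proof}

If $x$ is fixed in advance, we may take $x'=x$. The factor $\eta^{-n}$ then disappears from \eqref{eq:union}, and (a) becomes $r\le C^{m/(m-n)}\eta$. This proves the fixed-signal statement in Remark~\ref{rem:fixed}.

Errors below $1/m$ are detected by unusually close pairs of amplitudes.

\begin{lemma}\label{lem:gaps}
There are constants $C_1,C$ such that, if $m\ge C_1n\log m$, the following holds with probability at least $1-2m^{-n}$. For all unit $x,z$ with $\dist(x,z)\ge Cn\log m/m^2$, there are indices $i,l$ with
\[
\tfrac14\le|a_i^\top x|<|a_l^\top x|\qquad\text{and}\qquad|a_i^\top z|>|a_l^\top z|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) A pair in the definition of $D_\eta$ has $M_{[m]}(x,z)\le2\eta$. The upper bound follows from Proposition~\ref{prop:stable}(a), applied with $\max\{2\eta,1/m\}$, together with the trivial bound $D_\eta\le\sqrt2$.

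For $\nu<1$, the vector $|A\bar z|$ in Proposition~\ref{prop:construct} is entrywise within $\eta$ of $f(|A\bar x|)$, which is ordered like $|A\bar x|$. Hence $D_\eta\ge m^{-\beta-o(1)}$ for every $\beta>\nu\beta_*(\delta)$. For $\nu\ge1$, use $D_\eta\ge D_0$ and Theorem~\ref{thm:lower}.

(ii) With probability tending to one, $D_0(A)$ is at most the right side of \eqref{eq:rate}. This follows from Proposition~\ref{prop:stable}(a) when $m<C_1n\log m$, and from Lemma~\ref{lem:gaps} otherwise.

For the lower bound, it suffices to treat subsequences along which $m/n\to\delta\in[2,\infty]$. Finite $\delta$ is covered by (i). If $\delta=\infty$, then $n/(m-n)\to0$, and the usual counting argument is enough. The hyperplanes $(a_i\pm a_l)^\perp$ cut the sphere into at most
\[
2\sum_{j<n}\binom{m^2}j\le2\Big(\frac{em^2}{n-1}\Big)^{n-1}
\]
cells \cite{cover}. The ranking is constant on each cell, so each lies in two balls of radius $D_0(A)$. A ball of radius $r$ covers at most a fraction $r^{n-1}$ of the sphere, because surface area is monotone under inclusion of convex bodies. Hence $D_0(A)\ge(n-1)/(4em^2)$.
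\end{proof}

\subsection{Recovery by linear programming}

We need the initialization to succeed for all signals at once. A similar statement for a known threshold is \cite[Theorem 2.6]{cy}.

\begin{lemma}\label{lem:init}
For every $\rho>0$ there are $C,c,n_0$ such that, if $n\ge n_0$ and $m\ge Cn$, the following holds with probability at least $1-Ce^{-cm}$. For every unit $x$ and every way of breaking ties, $\dist(z_0,x)\le\rho$ and $\psi_i\ge1/2$ for all $i\in H$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\rho\le1/e$ be a small absolute constant. Assume $\|A\|\le C\sqrt m$ and the conclusions of Proposition~\ref{prop:stable}, Lemma~\ref{lem:init}, and, when it applies, Lemma~\ref{lem:gaps}. For large $C_0$ and $n_0$, this has probability at least $1-e^{-n}$.

Consider \eqref{eq:lp} with $\dist(z,x)\le\rho$, and choose the sign of $x$ so that $z^\top x\ge1/2$. A feasible pair has $\|w\|\ge1$ and $v\ge0$, and $v$ is ordered like $\psi_S$. Thus $M_S(x,\Fit(z,S))$ is at most the optimal value. The feasible pair $(w,v)=(x,\psi_S)/(z^\top x)$ now gives
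\begin{equation}\label{eq:wrong}
M_S(x,\Fit(z,S))\le\frac4m\sum_{i\in S:\ s_ia_i^\top x<0}\psi_i .
\end{equation}
Every index in this sum has $\psi_i\le|a_i^\top(z-x)|$. If $S=H$, then $\psi_i\ge1/2$, and so $\psi_i\le2|a_i^\top(z-x)|^2$. In that case the right side of \eqref{eq:wrong} is at most $C\|z-x\|^2$.

Put $r_t=\dist(z_t,x)$. As long as $r_t\le\rho$, Proposition~\ref{prop:stable}(b) yields
\[
r_{t+1}\le C\max\{r_t^2,1/m\}^{0.9}\le\max\{r_t^{3/2},\,Cm^{-0.9}\}\le\rho .
\]
Since $(3/2)^T\ge\log m$, induction gives $r_T\le Cm^{-0.9}$. For the appropriate sign of $x$,
\[
\|A(z_T-x)\|_\infty\le\|A\|\,r_T\le Cm^{-0.4}<m^{-1/3}.
\]
Therefore all signs on $S_*$ are correct, and $\psi_i\le2m^{-1/3}<1/4$ for $i\notin S_*$. In particular, $H\subseteq S_*$. By \eqref{eq:wrong}, $M_{S_*}(x,\hat z)=0$.

Let $r=\dist(\hat z,x)$. Proposition~\ref{prop:stable}(b) first gives $r\le Cm^{-0.9}$. Hence $r\psi_i\le1/m$ for $i\notin S_*$, and part (a) gives $r\le Cm^{-1+n/(m-n)}$. This proves \eqref{eq:rate} when $m<C_1n\log m$. Otherwise $r\le Cn\log m/m^2$, because the two indices supplied by Lemma~\ref{lem:gaps} would lie in $S_*$ and contradict $M_{S_*}(x,\hat z)=0$.
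\end{proof}

\section{Conclusion}

An estimator that shares the rank invariance of the orthogonality-promoting initialization can reach the worst-case error \eqref{eq:law}, and none can do better. At a fixed sampling ratio $\delta\ge2$, the obstruction is arithmetic. It exceeds the counting bound by the factor $n^{1/(\delta-1)+o(1)}$, which removes the entire polynomial gain at $m=2n-1$.

The results determine exponents rather than constants, and the indistinguishable signals are shown to exist rather than computed. We do not know whether a specially chosen design can improve the exponent, or whether an efficient method attains it for $\delta$ close to $2$. For complex signals, counting real parameters suggests the exponent $(\delta-4)/(\delta-2)$, but we have not proved this.

\appendix

\subsection{Proof of Lemma~\ref{lem:smooth}}

Fix $j$ and drop it from the notation. The Fourier series of $\Phi$ converges absolutely, so
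\[
\E_g\Phi(t+LAg)=\sum_{k\in\Z^m}\hat\Phi(k)\,e^{2\pi\mathrm ik^\top t}\,\E_ge^{2\pi\mathrm iLk^\top Ag}.
\]
The term $k=0$ equals $1$. Both $\hat\Phi(k)$ and the Gaussian characteristic function are nonnegative. With $Z=\E_g\Phi(LAg)$, it follows that
\[
\sup_t|\E_g\Phi(t+LAg)-1|=Z-1 .
\]
By Markov's inequality, it suffices to show $\E_AZ\le1+o(1)$.

Independence and rotation invariance give $\E_AZ=\E_g\,\vartheta(L\|g\|)^m$, where $\vartheta(s)=\E\phi(sX)$. We have three bounds:
\[
\vartheta(s)\le\frac1\sigma,\qquad \vartheta(s)\le1+\frac1s,\qquad \vartheta(s)\le1+\frac{C_q}{\sigma s^q}.
\]
The first is immediate, and the third follows from the Fourier series and (F3). For the second, let $p$ be the density of $sX$. Its superlevel sets are intervals, and an interval of length $b$ contains at most $b+1$ points of $t+\Z$. Integrating over levels gives $\sum_{k\in\Z}p(t+k)\le1+\max p\le1+1/s$. Now integrate against $\phi$ over one period.

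Split $\E_g\vartheta(L\|g\|)^m$ into three ranges.
\begin{itemize}
\item If $\|g\|\ge L^{-1/2}$, the third bound with a large fixed $q$ and \eqref{eq:scales} give $\vartheta^m\le(1+m^{-2})^m=1+o(1)$.
\item If $L^{-1}\le\|g\|<L^{-1/2}$, then $\vartheta\le2$. This range has probability at most $(CL^{-1/2})^d$, so it contributes at most $2^m(CL^{-1/2})^d=o(1)$.
\item If $\|g\|<L^{-1}$, then $\vartheta\le\min\{1/\sigma,\,2/(L\|g\|)\}$. Also $\E\|g\|^{-(d-2)}=(d/2)^{d/2-1}/\Gamma(d/2)\le C^d$. This range therefore contributes at most
\[
\sigma^{-(m-d+2)}(2/L)^{d-2}C^d=L^{n(\lambda(\delta-1)-1+o(1))}=o(1),
\]
because $\lambda(\delta-1)<1$.\qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $g_1,\dots,g_J$ be independent copies of $g$, and define the weights
\[
\omega(a)=\prod_{j=1}^J\phi_j(a^\top y_j/\Delta_j),\qquad
W=\prod_{i=1}^m\omega(a_i)=\prod_{j=1}^J\Phi_j(Ay_j/\Delta_j).
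\]
Condition (b) holds exactly when $W>0$. By \eqref{eq:chain}, the vector $y_j/\Delta_j-L_jg_j$ depends only on $g_1,\dots,g_{j-1}$. Integrating out $g_J,\dots,g_1$ in turn, Lemma~\ref{lem:smooth} gives $\E_gW\ge2^{-J}$ with probability tending to one.

Let $\mathcal B$ be the event that (a) or (c) fails. We will show that
\begin{equation}\label{eq:bad}
\E_g\E_A[W\mathbf 1_{\mathcal B}]\to0 .
\end{equation}
Markov's inequality then gives $\E_g[W\mathbf 1_{\mathcal B}]<2^{-J}\le\E_gW$ with probability tending to one. Some choice of the $g_j$ thus has $W>0$ and avoids $\mathcal B$, as required.

\emph{The mean weight of a row.} Fix any $g_1,\dots,g_J$, and put $\Omega=\prod_j\sigma_j^{-1}=m^{O(1)}$, so that $\omega\le\Omega$. Expanding in Fourier series,
\[
\E_a\omega(a)=\sum_{k\in\Z^J}\Big(\prod_j\hat\phi_j(k_j)\Big)\E_ae^{2\pi\mathrm ia^\top v_k},\qquad v_k=\sum_j\frac{k_jy_j}{\Delta_j}.
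\]
If $j$ is the last index with $k_j\ne0$, the $j$th coordinate of $v_k$ is $k_jL_j$. Hence $\|v_k\|\ge\min_jL_j$ for $k\ne0$. By (F3) with a large fixed $q$,
\[
\E_a\omega(a)\le1+C_q\Omega(\min_jL_j)^{-q}\le1+1/m .
\]
The product of the weights of any set of rows therefore has mean at most $3$, whatever the $g_j$ are.

\emph{Failure of (a).} The event that some $\|h_j\|>2$ contributes at most $3J\,\PP(\|g\|^2>3)=o(1)$ to \eqref{eq:bad}. When all $\|h_j\|\le2$, (F1) shows that the event $\max_{i,j}|a_i^\top h_j|>\log m$ contributes at most
\[
3mJ\Omega\cdot2e^{-(\log m)^2/8}=o(1).
\]

\emph{Failure of (c) when (a) holds.} Here $\nu=1$. For $v\in\Delta_J\Z$, let $\mathcal E_v$ be the set of rows $a$ such that $Q_J(a^\top x_J)=v$ and $|a^\top h_j|\le\log m$ for all $j$. On $\mathcal E_v$ we have $|a^\top(x_J-x_j)|\le2\tau\Delta_j$, and hence
\begin{equation}\label{eq:window}
|a^\top x_j-v|\le\Delta_j/2\qquad(0\le j\le J).
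\end{equation}
Taking $j=0$ shows that $|v|\le1/2$ whenever $\mathcal E_v$ is nonempty. So at most $1/\Delta_J$ values of $|v|$ occur.

Put $\xi_j=a^\top h_j$. The Gram matrix of $h_1,\dots,h_J$ dominates $I_J$. By rotation invariance and (F2), the density of $(\xi_1,\dots,\xi_J)$ is at most $1$. Given $\xi_1,\dots,\xi_{j-1}$, condition \eqref{eq:window} confines $\xi_j$ to an interval of length $\Delta_j/\ell_j=1/L_j$. The $j$th factor of $\omega$ has the form $\phi_j(L_j\xi_j+\text{const})$, so this interval is one period and the integral over it is $1/L_j$. Integrating over $\xi_J,\dots,\xi_1$ in turn yields
\[
\E_a[\omega\mathbf 1_{\mathcal E_v}]\le\prod_{j=1}^JL_j^{-1}=\Delta_J(\log m)^{2J}.
\]
Sum over $|v|$ and over the sets of $K+1$ rows that could lie in $\mathcal E_v\cup\mathcal E_{-v}$. The contribution to \eqref{eq:bad} is at most
\[
\frac3{\Delta_J}\big(2m\Delta_J(\log m)^{2J}\big)^{K+1}=m^{\nu'-(K+1)(\nu'-1)+o(1)}=o(1).
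\]
This proves \eqref{eq:bad}.\qed

\subsection{Proof of Lemma~\ref{lem:adjust}}

With probability tending to one, Lemma~\ref{lem:smooth} holds and $\max_i\|a_i\|^2\le2d$. Fix such an $A$ and any $t$. Let $\mu$ be the law of $g$ reweighted by $\Phi_{J+1}(t+L_{J+1}Ag)$ and normalized. Almost every point under $\mu$ satisfies the last inequality of the lemma.

Let $\|v\|^2\le2d$. Multiplying the Gaussian density of $g$ by $e^{2v^\top g}$ translates it and multiplies its mass by at most $e^{2\|v\|^2/d}\le e^4$. The translation only changes $t$. Lemma~\ref{lem:smooth} holds for every $t$, so $\E_\mu e^{2v^\top g}\le3e^4$ and
\[
\mu(v^\top g>\log m)\le3e^4m^{-2}.
\]
Apply this to the vectors $\pm a_i$ and $\pm\sqrt d\,e_k$. The union of these events has $\mu$-measure $O(1/m)$. Outside it, $\|Ag\|_\infty\le\log m$ and $\|g\|\le\log m$.\qed

\subsection{Proof of Lemma~\ref{lem:ball}}

Constants in this proof depend on $B$. Let $j=|S|$, suppose the event occurs, and let $u,v$ attain $M_S(x,z)$. Replace their entries by their positive parts and round down to multiples of $\eta$. This gives $\eta p$ and $\eta q$, where $p,q$ are similarly ordered nonnegative integer vectors with
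\[
\||A_Sx|-\eta p\|_1+\||A_Sz|-\eta q\|_1\le(B+2)m\eta,\qquad \|p+q\|_1\le N:=\lceil2Bm/\eta\rceil .
\]

We count such pairs. One permutation sorts $p$, $q$, and $p+q$. Moreover, $p_i+q_i=p_l+q_l$ forces $p_i=p_l$ and $q_i=q_l$. So $(p,q)$ is determined by $p+q$ together with the sorted versions of $p$ and $q$.

There are $\binom{N+j}j\le(2N)^j/j!\le C^m\eta^{-j}$ choices of $p+q$. Each sorted vector is a partition of an integer at most $N$. An integer $l\geq1$ has at most $e^{\pi\sqrt{2l/3}}$ partitions \cite[Theorem 14.5]{apostol}. Since $\eta\ge1/m$, we have $N\le Cm^2$, so there are at most $C^m$ choices of the two sorted vectors.

Including signs, $(A_Sx,A_Sz)$ lies in a fixed union of at most $C^m\eta^{-j}$ balls of the $\ell_1$ norm on $\R^{2j}$. Each has volume at most $(Cm\eta)^{2j}/(2j)!\le C^m\eta^{2j}$. By (F2), the density of $(a^\top x,a^\top z)$ is at most $1/\sin\angle(x,z)\le\sqrt2/r$. The probability is therefore at most $C^m\eta^{-j}\eta^{2j}r^{-j}$.\qed

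\subsection{Proof of Lemma~\ref{lem:gaps}}

Let $k=\lceil C_2n\log m\rceil$ with $C_2$ a large constant, and take $C_1$ large enough that $k\le m$. The constants $c,C$ below do not depend on $C_2$. First fix unit vectors $x,z$. After changing the sign of $z$, write $z=\alpha x+\theta u$, where $u\perp x$ is a unit vector, $\alpha\ge0$, and $\theta\ge\dist(x,z)/\sqrt2$.

Let $F$ be the distribution function of $|X|$. The sorted amplitudes of $x$ can be represented as
\[
F(\psi_{(i)})=\frac{E_1+\dots+E_i}{E_1+\dots+E_{m+1}},
\]
with independent standard exponentials $E_i$. Except with probability $Ce^{-cm}$, the denominator lies in $[m/2,2m]$ and $\psi_{(i)}\in[1/2,2]$ for $m/2\le i\le3m/4+1$. By (F2), $c\le F'\le1$ on $[1/2,2]$.

Each $E_{i+1}$ lies in $[k/m,2k/m]$ with probability at least $e^{-2}k/m$. Apply Chernoff's bound to the even indices $i\in[m/2,3m/4]$. Except with probability $Ce^{-ck}$, we obtain at least $ck$ disjoint pairs of rows $(i,l)$ with
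\[
\psi_i,\psi_l\in[1/2,2],\qquad \frac k{2m^2}\le\psi_l-\psi_i\le\frac{Ck}{m^2}.
\]

Condition on $Ax$. The variables $b_i=\operatorname{sign}(a_i^\top x)\,a_i^\top u$ are independent. In the Gaussian model they are standard normal. In the normalized model, $b_i$ is a coordinate of a uniform point on the sphere of radius $\sqrt{n-\psi_i^2}$ in $\R^{n-1}$. In both models, each of our pairs has $b_i\ge1/2$ and $|b_l|\le1/4$ with probability at least $c$. Except with probability $e^{-ck}$, some pair does. For that pair,
\[
|a_i^\top z|-|a_l^\top z|\ge(\alpha\psi_i+\theta/2)-(\alpha\psi_l+\theta/4)\ge\frac\theta4-\frac{Ck}{m^2}\ge\frac k{m^2},
\]
provided $\dist(x,z)\ge C'k/m^2$ for a large constant $C'$.

Take a union bound over all such pairs $x,z$ in an $m^{-3}$-net of the sphere. There are at most $m^{8n}$ of them, so the failure probability is at most $Cm^{8n}e^{-ck}\le m^{-n}$ for large $C_2$. On the event $\|A\|\le C\sqrt m$, passing from a unit vector to its net point changes each amplitude by at most $Cm^{-5/2}=o(k/m^2)$. The required inequalities thus hold for all unit $x,z$ with $\dist(x,z)\ge2C'k/m^2$.\qed

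\subsection{Proof of Lemma~\ref{lem:init}}

Fix a small $\epsilon>0$, and let $G\sim\mathcal N(0,I_n)$. Consider the sets
\[
\{a:\ |a^\top x|\ge t,\ |a^\top u|\ge t'\},\qquad \|x\|=\|u\|=1,\quad t,t'\ge0 .
\]
They are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(n)$. For such a class and $m\ge C_\epsilon n$, all empirical frequencies are within $\epsilon/2$ of their means with probability at least $1-Ce^{-c_\epsilon m}$ \cite{vc}. By (F2), they are then within $\epsilon$ of the corresponding probabilities for $G$. By (F1), we may also assume $\|A\|^2\le(1+\epsilon)m$.

Since $\PP(|G_1|\ge1/2)>0.6$, every amplitude in the upper half is at least $1/2$.

Define $t_0$ by $\PP(|G_1|\ge t_0)=1/6$. The set $I$ of the top $\lceil m/6\rceil$ indices and the set $\{i:\psi_i\ge t_0\}$ are nested, and their sizes differ by at most $2\epsilon m$. Put $B=\epsilon^{-1/2}$. Integrating the frequency bounds over $t'^2\in[0,B]$ gives, for every unit $u$,
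\[
\Big|\frac1m\sum_{i\in I}\min\{(a_i^\top u)^2,B\}-\E\big[\min\{(G^\top u)^2,B\}\mathbf 1_{\{|G^\top x|\ge t_0\}}\big]\Big|\le3\epsilon B .
\]
The same integration with $t=0$, combined with the bound on $\|A\|$, gives
\[
\frac1m\sum_{i=1}^m\big((a_i^\top u)^2-B\big)_+\le\epsilon+\epsilon B+\E(G_1^2-B)_+ .
\]
Since $\E(G_1^2-B)_+\le3/B$, we conclude that $\|Y-\bar Y\|\le C\sqrt\epsilon$, where
\[
\bar Y=\E\big[GG^\top\mathbf 1_{\{|G^\top x|\ge t_0\}}\big]=\tfrac16I_n+\kappa xx^\top,\qquad
\kappa=\E\big[(G_1^2-1)\mathbf 1_{\{|G_1|\ge t_0\}}\big]>0 .
\]
Finally, $z_0^\top Yz_0\ge x^\top Yx$ implies $\kappa(1-(x^\top z_0)^2)\le2C\sqrt\epsilon$. For small enough $\epsilon$, this gives $\dist(z_0,x)\le\rho$.\qed

\end{document}
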